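# Strong Convergence Criteria for Halpern's Iteration with Nonspreading Mappings and Equilibrium Problems in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halpern's iteration along geodesics of the quadratic Wasserstein space over a separable Hilbert space. The data are a nonspreading mapping and a monotone bifunction, convex along generalized geodesics, that have a common solution. Under the usual semicontinuity and parameter conditions, the iterates are relatively compact and all their cluster points are common solutions. They converge strongly to the common solution nearest to the anchor if the anchor is a Dirac mass. The same holds for an arbitrary anchor under a regularity condition and a convexity condition on the solution set, neither of which can be omitted. For convex minimization with a fixed proximal parameter and the standard weights, no additional condition is needed. In contrast, the iteration can diverge for a nonexpansive mapping even when both conditions hold.

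## 1. Introduction

Let $H$ be a separable real Hilbert space. Let $\mathcal P$ be the set of Borel probability measures on $H$ with finite second moment, and let $d$ be the quadratic Wasserstein distance. Then $(\mathcal P,d)$ is a complete separable geodesic space [1], and its Dirac masses form a copy of $H$. Convergence in $d$ is called strong. Given a nonempty set $C\subset\mathcal P$ and $F:C\times C\to\mathbb R$, we write $EP(F)$ for the set of $x\in C$ that solve the equilibrium problem

$$F(x,y)\ge0\quad\forall y\in C.\tag{1.1}$$

In linear spaces this is the problem of Blum and Oettli [2]; see also [3]. In $\mathcal P$ it includes the minimization of free energies and games in mixed strategies with entropy or congestion.

Following Kohsaka and Takahashi [4] and Kohsaka [5], we call $S:C\to C$ *nonspreading* if

$$2d^2(Sx,Sy)\le d^2(Sx,y)+d^2(x,Sy)\quad\forall x,y\in C.\tag{1.2}$$

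Its fixed point set is denoted by $\operatorname{Fix}(S)$.

*Remark 1.1.* A nonspreading mapping may be discontinuous. However, (1.2) gives $d(Sx,q)\le d(x,q)$ for every $q\in\operatorname{Fix}(S)$.

Halpern [6] and Wittmann [7] proved strong convergence of $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$, for suitable weights, when $S$ is a nonexpansive mapping of a Hilbert space with a fixed point. S. Takahashi and W. Takahashi [8] combined this type of step with the resolvent $T_r$ of an equilibrium problem. For nonspreading $S$, Plubtieng and Chornphrom [9] proposed the averaged scheme

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)T_{r_n}x_n];\tag{1.3}$$

see also Chuang, Lin, and Takahashi [10].

Halpern's theorem was later extended to spaces with curvature bounded above [11, 12], and equilibrium resolvents to Hadamard spaces [13]. These extensions rely on convexity of the distance along geodesics, at least in a suitable ball. The space $\mathcal P$ is instead nonnegatively curved, and its balls need not be convex when $\dim H\ge2$. The usual estimate for the anchor step is then unavailable, and the averaging in (1.3) can increase the distance to a solution.

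In $\mathcal P$, Naldi and Savaré [14] established an Opial property and weak convergence of the proximal point algorithm. Boț, Domínguez Corella, and Lê [15] studied Tikhonov regularized flows and a Halpern-type algorithm for a class of nonexpansive push-forward mappings. Proximal mappings of functionals convex along generalized geodesics were recently shown to be nonexpansive [16]. We shall see, however, that nonexpansiveness does not make the geodesic Halpern iteration converge (Example 3.5).

In this paper, starting from [9], we show that the nonspreading inequality does support such a theory. We discard the averaging and consider

$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Su_n,\tag{1.4}$$

where $\oplus$ denotes interpolation along any geodesic. Suppose that $F$ satisfies (A1)–(A4) below, that a common solution exists, and that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\liminf r_n>0$. Theorem 3.1 shows that the iterates are relatively compact and accumulate only at common solutions. Under two further conditions, (H1) and (H2), they converge to the common solution nearest to $u$. Both conditions are automatic for a Dirac anchor, and examples show that neither can be dropped in general. Theorem 3.4 treats convex minimization without assuming either, for fixed $r_n$ and weights such as $1/(n+1)$. To our knowledge, these are the first strong convergence theorems for the geodesic Halpern iteration in $\mathcal P$ with a general anchor measure.

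The proof uses $\sum\alpha_n$ as a time variable, as in the ODE method of stochastic approximation [17]. We first show that the defect of compactness decays exponentially in this time. We then show that limit trajectories lie in the solution set and descend the distance to $u$, in the manner of the curves of maximal slope in [1].

## 2. Preliminaries

Random variables are $H$-valued and square integrable. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for their $L^2$ norm and inner product. We write $\mathcal LX$ for the law of $X$, and $X\sim x$ if $\mathcal LX=x$. A pair $(X,Y)$ is *optimal* if $\|X-Y\|=d(\mathcal LX,\mathcal LY)$. Given $X$ and $y\in\mathcal P$, one can always enlarge the probability space and *adjoin* $Y\sim y$ with $(X,Y)$ optimal. The symbol $\alpha u\oplus(1-\alpha)y$ denotes $\mathcal L(\alpha U+(1-\alpha)Y)$ for an arbitrarily chosen optimal pair with $U\sim u$ and $Y\sim y$.

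Fix an orthonormal basis of $H$. We write $x_n\rightharpoonup x$ if $\{x_n\}$ is bounded in $\mathcal P$ and its finite-dimensional marginals converge in distribution to those of $x$. If also $d(x_n,y_n)\to0$, then $y_n\rightharpoonup x$.

For the anchor $u\in\mathcal P$, put

$$G(p)=\tfrac12d^2(p,u),\qquad J(p,q)=\inf\,\langle U-P,Q-P\rangle.$$

The infimum is over $U\sim u$, $P\sim p$, $Q\sim q$ with $(P,U)$ and $(P,Q)$ optimal. Clearly,

$$J(p,q)\ge-d(p,u)\,d(p,q).\tag{2.1}$$

**Lemma 2.1.** *Let $(X_n^1,\dots,X_n^k)$ be bounded in $L^2$. After passing to a subsequence and replacing each tuple by one with the same joint law, there are $X^1,\dots,X^k$ such that:*

1. *$X_n^i\to X^i$ weakly in $L^2$, and $\mathcal LX_n^i\rightharpoonup\mathcal LX^i$;*
2. *if $\mathcal LX_n^i$ converges strongly, then $X_n^i\to X^i$ in $L^2$;*
3. *if $\mathcal LX_n^i$ converges strongly and every $(X_n^i,X_n^j)$ is optimal, then $(X^i,X^j)$ is optimal.*

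*Proof.* Regard $H$ as a subset of $\mathbb R^{\mathbb N}$. The joint laws are tight in $(\mathbb R^{\mathbb N})^k$. By the theorems of Prokhorov and Skorokhod, we may assume that all coordinates converge almost surely. Fatou's lemma shows that the limits are $H$-valued and square integrable, and (1) follows from boundedness in $L^2$. In (2), the strong limit must be $\mathcal LX^i$. Hence the norms converge, and so does $X_n^i$.

For (3), write the pair as $(X_n,Y_n)$ and its limit as $(X,Y)$. Adjoin $X'\sim\mathcal LX$ with $(X',Y)$ optimal. Then

$$\|X_n-Y_n\|\le d(\mathcal LX_n,\mathcal LX)+\|X'-Y_n\|.$$

Square this inequality, cancel $\|Y_n\|^2$, and let $n\to\infty$. We obtain $\|X-Y\|\le\|X'-Y\|$. $\square$

The first assertion of the next lemma is a form of the Opial property in [14].

**Lemma 2.2.** *Let $y_n\rightharpoonup p$ and $q\in\mathcal P$. Then*

$$d^2(y_n,q)-d^2(y_n,p)\to d^2(p,q).\tag{2.2}$$

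*Suppose also that $d^2(y_n,p)\to m$. If $Y_n\sim y_n$, $U_n\sim u$, $Q_n\sim q$, and the pairs $(Y_n,U_n)$ and $(Y_n,Q_n)$ are optimal, then*

$$\liminf_{n\to\infty}\,\langle U_n-Y_n,Q_n-Y_n\rangle\ge m+J(p,q).\tag{2.3}$$

*Proof.* Take $Y_n,U_n,Q_n$ as stated, and adjoin $P_n\sim p$ with $(Y_n,P_n)$ optimal. Apply Lemma 2.1 to an arbitrary subsequence. Then $Y_n\to Y$ weakly and $(P_n,U_n,Q_n)\to(P,U,Q)$ strongly. The pair $(Y,P)$ is optimal and has equal marginals, so $Y=P$. The pairs $(P,U)$ and $(P,Q)$ are also optimal. Now pass to the limit in

$$\|Y_n-Q_n\|^2-\|Y_n-P_n\|^2=\|P_n-Q_n\|^2+2\langle Y_n-P_n,P_n-Q_n\rangle$$

and

$$\langle U_n-Y_n,Q_n-Y_n\rangle=\langle U_n-P_n,Q_n-P_n\rangle+\langle P_n-Y_n,U_n+Q_n-2P_n\rangle+\|P_n-Y_n\|^2.\qquad\square$$

A function $f:\mathcal P\to(-\infty,\infty]$ is *convex along generalized geodesics*, or *g-convex*, if for all $b,x,y\in\mathcal P$ there are $B\sim b$, $X\sim x$, $Y\sim y$ with $(B,X)$ and $(B,Y)$ optimal and

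$$f\big(\mathcal L((1-t)X+tY)\big)\le(1-t)f(x)+tf(y)\quad(0<t<1).$$

This is the notion of [1, Section 9.2], with an arbitrary base $b$. A set is g-convex if its indicator function is.

We use two published facts.

- If $b$ vanishes on Gaussian null sets, then the optimal plan from $b$ to any measure in $\mathcal P$ is unique and is induced by a map [1, Theorems 6.2.4 and 6.2.10]. Such $b$ are called *regular*. They are dense in $\mathcal P$, by Gaussian convolution. In finite dimension they are the absolutely continuous measures.
- The optimal plan between an interior point of a geodesic and either endpoint is unique [1, Lemma 7.2.1].

**Lemma 2.3.** *Let $b,y_1,\dots,y_k\in\mathcal P$. There are $B\sim b$ and $Y_i\sim y_i$, with every $(B,Y_i)$ optimal, such that*

$$f\Big(\mathcal L\sum_i\lambda_iY_i\Big)\le\sum_i\lambda_if(y_i)\tag{2.4}$$

*for every probability vector $\lambda$ and every lower semicontinuous g-convex $f$. The law of $(B,Y_1)$ may be any prescribed optimal plan.*

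*Proof.* First let $b$ be regular. Take $B\sim b$, let $Y_i$ be its image under the optimal map to $y_i$, and put $Y_\lambda=\sum\lambda_iY_i$. For any $B'\sim b$ on an enlarged space, $\langle B',Y_i\rangle\le\langle B,Y_i\rangle$ for all $i$. Hence $(B,Y_\lambda)$ is optimal. By uniqueness of optimal maps from $b$, the function $\lambda\mapsto f(\mathcal LY_\lambda)$ is convex. This gives (2.4).

For general $b$, take regular $b_n\to b$ and apply Lemma 2.1 to the corresponding tuples. All components converge in $L^2$, optimality is preserved, and (2.4) passes to the limit.

Finally, let an optimal pair $(B,Y_1)$ be prescribed. Apply what has been proved to the base $\mathcal L((1-\varepsilon)B+\varepsilon Y_1)$. By the second fact above, the first two components of the resulting tuple have the law of $((1-\varepsilon)B+\varepsilon Y_1,Y_1)$. Let $\varepsilon\to0$ and use Lemma 2.1 again. $\square$

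We impose the following conditions on $F$. For Dirac masses over a closed convex subset of $H$, they are the conditions of [9].

- **(A1)** $F(x,x)=0$ for $x\in C$.
- **(A2)** $F(x,y)+F(y,x)\le0$ for $x,y\in C$.
- **(A3)** If a curve $x_t=\mathcal L((1-t)X+tZ)$, $0\le t\le1$, lies in $C$, then $\limsup_{t\downarrow0}F(x_t,y)\le F(x_0,y)$ for $y\in C$.
- **(A4)** For $x\in C$, the function $F(x,\cdot)$, extended by $+\infty$ outside $C$, is lower semicontinuous and g-convex.

For example, let $f$ be proper, lower semicontinuous, and g-convex. In finite dimension, $f$ may be the entropy or the indicator of the measures with density at most one; see [1, Section 9.3]. Let $k:H\times H\to\mathbb R$ be continuous, antisymmetric, convex in its second variable, and of at most quadratic growth. Then $F(x,y)=\int k\,\mathrm d(x\otimes y)+f(y)-f(x)$ satisfies (A1)–(A4) on $C=\{f<\infty\}$.

The next lemma adapts the resolvent of [2, 3] to $\mathcal P$.

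**Lemma 2.4.** *Assume (A1)–(A4). For $r>0$ and $x\in\mathcal P$, there is a unique $z=T_rx\in C$ such that*

$$2rF(z,y)+d^2(x,y)-d^2(x,z)-d^2(z,y)\ge0\quad\forall y\in C.\tag{2.5}$$

*The mapping $T_r$ is nonspreading. Moreover,*

$$\operatorname{Fix}(T_r)=EP(F)=\{p\in C:F(y,p)\le0\ \ \forall y\in C\},\tag{2.6}$$

$$d^2(T_rx,q)+d^2(x,T_rx)\le d^2(x,q)\quad\forall q\in EP(F).\tag{2.7}$$

*Proof.* Put $h=\frac12d^2(x,\cdot)$, and define

$$\Phi(y,z)=rF(y,z)+h(z)-h(y),\qquad K(y)=\{z\in C:\Phi(y,z)\le0\}.$$

Each $K(y)$ is closed by (A4). There is $\delta>0$ such that $F(y,\cdot)\ge-1$ on the closed ball of radius $\delta$ about $y$. Convexity with base $y$ then gives $F(y,z)\ge-1-d(y,z)/\delta$ for all $z$. Thus $K(y)$ is bounded.

Let $A=\{y_1,\dots,y_k\}\subset C$. Apply Lemma 2.3 with base $x$, and put $z_\lambda=\mathcal L\sum\lambda_iY_i$. Then $z_\lambda\in C$ and $h(z_\lambda)\le\sum\lambda_ih(y_i)$, so

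$$0=\Phi(z_\lambda,z_\lambda)\le\sum_i\lambda_i\Phi(z_\lambda,y_i)\le-\sum_i\lambda_i\Phi(y_i,z_\lambda).$$

Hence $z_\lambda\in K(y_i)$ for some $i$ with $\lambda_i>0$. Since $\lambda\mapsto z_\lambda$ is continuous, the Knaster–Kuratowski–Mazurkiewicz lemma shows that $K_A=\bigcap_{y\in A}K(y)$ is nonempty.

Put $\rho=\sup_A\inf_{K_A}h$, which is finite because each $K(y)$ is bounded. The sets $K_A\cap\{h\le\rho+\varepsilon\}$, with $\varepsilon>0$, are nonempty, closed, and directed downward. For $z,z'\in K_A$, Lemma 2.3 gives $\bar z\in K_A$ with

$$h(\bar z)\le\tfrac12h(z)+\tfrac12h(z')-\tfrac18d^2(z,z').$$

Thus $K_A\cap\{h\le\rho+\varepsilon\}$ has diameter at most $4\sqrt\varepsilon$ whenever $\inf_{K_A}h\ge\rho-\varepsilon$. By completeness, some $z$ belongs to every $K(y)$.

Given $y\in C$, take $(X,Z,Y)$ from Lemma 2.3 for the base $x$ and the points $z,y$. Put $y_t=\mathcal L(Z+t(Y-Z))\in C$. Then $0\le tF(y_t,y)+(1-t)F(y_t,z)$, and

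$$rF(y_t,z)\le h(y_t)-h(z)\le t\langle Y-Z,Z-X\rangle+\tfrac12t^2\|Y-Z\|^2.$$

Dividing by $t$ and using (A3), we get $rF(z,y)+\langle Y-Z,Z-X\rangle\ge0$. This implies (2.5), because

$$2\langle Y-Z,Z-X\rangle=d^2(x,y)-d^2(x,z)-\|Y-Z\|^2.$$

Suppose $z$ and $z'$ satisfy (2.5) for $x$ and $x'$, respectively. Adding the two inequalities and using (A2) gives

$$2d^2(z,z')+d^2(x,z)+d^2(x',z')\le d^2(x,z')+d^2(x',z).$$

This proves uniqueness and (1.2). The first equality in (2.6) is immediate from (2.5). If $q\in EP(F)$, then $F(y,q)\le0$ for all $y\in C$ by (A2). Any $q\in C$ with this last property satisfies the inequality in (2.7), by (2.5). Taking $x=q$ there gives $T_rq=q$. $\square$

For the rest of this section, $F$ satisfies (A1)–(A4), $S:C\to C$ is nonspreading, and $\Omega=\operatorname{Fix}(S)\cap EP(F)$.

**Lemma 2.5.** *Let $\inf r_n>0$ and $u_n=T_{r_n}x_n$. If $x_n\rightharpoonup p$, $d(x_n,u_n)\to0$, and $d(u_n,Su_n)\to0$, then $p\in\Omega$. In particular, $\Omega$ is closed.*

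*Proof.* Put $w=T_1p$. Using (2.5) twice, together with (A2), we have

$$d^2(p,w)+d^2(u_n,w)-d^2(u_n,p)\le2F(w,u_n)\le\frac{d^2(x_n,w)-d^2(u_n,w)}{r_n}.$$

The right side tends to zero. The left side tends to $2d^2(p,w)$ by (2.2). Thus $p=w\in EP(F)$. Next, (1.2) applied to $u_n$ and $p$ gives $d^2(u_n,Sp)-d^2(u_n,p)\le o(1)$. By (2.2), $Sp=p$. $\square$

The following lemma replaces the averaging in (1.3). For asymptotic regularity of exact orbits, compare Suzuki [18].

**Lemma 2.6.** *For each $i\in\mathbb Z$, let $v_k^i$ be defined for all large $k$, and suppose that all these points lie in one bounded subset of $C$. If $d(Sv_k^i,v_k^{i+1})\to0$ as $k\to\infty$ for every $i$, then $d(v_k^0,Sv_k^0)\to0$.*

*Proof.* Put $a(i,j)=\limsup_kd^2(v_k^i,v_k^j)$ and $b_l=\sup_ia(i+l,i)$. By (1.2),

$$2a(i+1,j+1)\le a(i+1,j)+a(i,j+1).$$

Hence $2b_l\le b_{l+1}+b_{l-1}$ for $l\ge1$. Since $b_0=0$, this gives $b_l\ge lb_1$. The sequence $\{b_l\}$ is bounded, so $b_1=0$. $\square$

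**Lemma 2.7.** *Suppose that the optimal plan from $p_0$ to $u$ is unique and is induced by a map. For every $\varepsilon>0$, there is a neighborhood $\mathcal N$ of $p_0$ such that*

$$J(p,q)\ge G(p)-G(q)-\varepsilon\,d(p,q)\quad\forall p,q\in\mathcal N.$$

*Proof.* Take $(U,P,Q)$ as in the definition of $J(p,q)$. Adjoin $U'\sim u$ with $(Q,U')$ optimal. Then

$$G(p)-G(q)\le\tfrac12\|P-U'\|^2-\tfrac12\|Q-U'\|^2\le\langle U-P,Q-P\rangle+\|U-U'\|\,d(p,q).$$

It suffices to show that $\|U-U'\|\le\varepsilon$ for all such tuples when $p$ and $q$ are close to $p_0$. Otherwise, Lemma 2.1 produces a limit tuple with $P=Q\sim p_0$, with $(P,U)$ and $(P,U')$ optimal, and with $\|U-U'\|\ge\varepsilon$. But both $U$ and $U'$ equal the image of $P$ under the optimal map. This is a contradiction. $\square$

**Lemma 2.8.** *Let $g:(-\infty,0]\to[0,\infty)$ be bounded. Suppose that $g(t)-ct$ is nonincreasing for some constant $c$, and that $g'\le-2g$ almost everywhere. Then $g=0$.*

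*Proof.* For $s<t$, monotonicity gives $g(t)-g(s)\le\int_s^tg'\le-2\int_s^tg$. Thus $g$ is nonincreasing, and $2(t-s)g(t)\le g(s)$. Let $s\to-\infty$. $\square$

**Lemma 2.9** (see [19]). *Let $a_n\ge0$, $\lambda_n\in(0,1)$, and $\sum\lambda_n=\infty$. If $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)$, then $a_n\to0$.*

## 3. Main Results

We now establish convergence of (1.4), derive its consequences, and show that the hypotheses cannot be omitted.

**Theorem 3.1.** *Let $F:C\times C\to\mathbb R$ satisfy (A1)–(A4). Let $S:C\to C$ be nonspreading, and assume that $\Omega=\operatorname{Fix}(S)\cap EP(F)\neq\emptyset$. Let $u,x_1\in\mathcal P$, and define $\{x_n\}$ by (1.4), with any choice of geodesics, where $\alpha_n\in(0,1)$ and $r_n>0$ satisfy*

$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\liminf_{n\to\infty}r_n>0.$$

**(i)** *The sequence $\{x_n\}$ is relatively compact in $(\mathcal P,d)$, and all its cluster points belong to $\Omega$.*

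**(ii)** *Assume in addition the following two conditions.*

- **(H1)** *For every $p\in\Omega$, the optimal plan from $p$ to $u$ is unique and is induced by a map.*
- **(H2)** *For $p,w\in\Omega$ and $\theta\in(0,1)$, there are $U\sim u$, $P\sim p$, $W\sim w$ such that $(U,P)$ and $(U,W)$ are optimal and $\mathcal L((1-\theta)P+\theta W)\in\Omega$.*

*Then $\Omega$ has a unique point nearest to $u$, and $\{x_n\}$ converges strongly to it.*

*Proof.* Put $y_n=Su_n$ and $e_n=d(x_n,u_n)$. Let $(U_n,Y_n)$ be the optimal pair used to define $x_{n+1}$. For $q\in\Omega$, adjoin $Q_n\sim q$ with $(Y_n,Q_n)$ optimal, and put

$$c_n(q)=\langle U_n-Y_n,Q_n-Y_n\rangle.$$

*Step 1. Basic estimates.* By Remark 1.1 and (2.7),

$$d^2(y_n,q)\le d^2(u_n,q)\le d^2(x_n,q)-e_n^2.\tag{3.1}$$

Since $d(x_{n+1},q)\le\|\alpha_nU_n+(1-\alpha_n)Y_n-Q_n\|$, it follows that

$$d(x_{n+1},q)\le(1-\alpha_n)d(x_n,q)+\alpha_n(\|U_n\|+\|Q_n\|).$$

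The norms $\|U_n\|$ and $\|Q_n\|$ do not depend on $n$. Thus $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ are bounded.

Fix $q_0\in\Omega$. Let $M>0$ bound the diameter of the set consisting of these three sequences, $u$, and $q_0$. Then $d(x_{n+1},y_n)\le M\alpha_n$ and $|c_n(q)|\le Md(y_n,q)$. For every $q\in\Omega$, we obtain

$$d(x_{n+1},q)\le d(x_n,q)+M\alpha_n.\tag{3.2}$$

Expanding $\|Y_n-Q_n+\alpha_n(U_n-Y_n)\|^2$ and using (3.1), we also obtain

$$d^2(x_{n+1},q)\le d^2(x_n,q)-e_n^2-2\alpha_nc_n(q)+M^2\alpha_n^2.\tag{3.3}$$

*Step 2. Passage to continuous time.* Put $t_n=\sum_{j<n}\alpha_j$, and take any sequence of indices $N_k\to\infty$. For $t\le0$ and large $k$, let $n_k(t)$ be the index $n$ for which

$$t_n\le t_{N_k}+t<t_{n+1}.$$

Then $n_k(0)=N_k$, $n_k(t)\to\infty$, and $t_{n_k(t)}-t_{N_k}\to t$. By (3.2), the function

$$t\mapsto d(x_{n_k(t)},q)-M(t_{n_k(t)}-t_{N_k})$$

is nonincreasing. It is also $1$-Lipschitz in $q$. Apply Helly's theorem on a countable dense subset of $\Omega$ and diagonalize. Along a subsequence, the limit

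$$D(t,q)=\lim_{k\to\infty}d(x_{n_k(t)},q)$$

exists for all $t\le0$ and $q\in\Omega$, and

$$D(t,q)\le D(s,q)+M(t-s)\quad(s<t).\tag{3.4}$$

Put $m(t)=\inf_{q\in\Omega}D(t,q)^2$, so that $0\le m\le M^2$.

Summing (3.3) with $q=q_0$ gives $\sum_{n=a}^be_n^2\le M^2+3M^2\sum_{n=a}^b\alpha_n$. Therefore, for $i\in\mathbb Z$ and $R>0$,

$$\int_{-R}^0e_{n_k(t)+i}^2\,\mathrm dt\le\Big(\sup_{n\ge n_k(-R)}\alpha_n\Big)\big(M^2+3M^2(R+|i|+2)\big)\longrightarrow0.$$

Passing to a further subsequence, we find a set $\Lambda\subset(-\infty,0)$ of full measure such that $e_{n_k(t)+i}\to0$ for all $t\in\Lambda$ and $i\in\mathbb Z$.

Fix $t\in\Lambda$. Since $d(Su_n,u_{n+1})\le M\alpha_n+e_{n+1}$, Lemma 2.6 applies to $v_k^i=u_{n_k(t)+i}$. It gives $d(u_{n_k(t)},y_{n_k(t)})\to0$. By Lemma 2.5, every weak cluster point $p$ of $\{x_{n_k(t)}\}$ lies in $\Omega$. Such points exist by Lemma 2.1.

By (2.2), $D(t,q)^2=D(t,p)^2+d^2(p,q)$ for all $q\in\Omega$. Hence $p$ is the unique minimizer of $D(t,\cdot)$, and we denote it by $p(t)$. We have shown that

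$$D(t,q)^2=m(t)+d^2(p(t),q)\quad(t\in\Lambda,\ q\in\Omega).\tag{3.5}$$

Moreover, $y_{n_k(t)}\rightharpoonup p(t)$ and $d^2(y_{n_k(t)},p(t))\to m(t)$. By (2.2), $d(p(t),u)\le M$.

Now let $s<t\le0$, and sum (3.3) over $n_k(s)\le n<n_k(t)$. Over this range, $\sum\alpha_n^2\to0$ and

$$\sum\alpha_nc_n(q)=\int_s^tc_{n_k(\tau)}(q)\,\mathrm d\tau+o(1).$$

Put $c(\tau,q)=\liminf_kc_{n_k(\tau)}(q)$. The integrands are uniformly bounded for fixed $q$. Fatou's lemma and (2.3) give

$$D(t,q)^2-D(s,q)^2\le-2\int_s^tc(\tau,q)\,\mathrm d\tau,\qquad c(\tau,q)\ge m(\tau)+J(p(\tau),q)\quad(\tau\in\Lambda).\tag{3.6}$$

*Step 3. The defect $m$ vanishes, and (i) holds.* By (3.4), $\sqrt{m(t)}\le\sqrt{m(s)}+M(t-s)$ for $s<t$. Hence $m(t)-2M^2t$ is nonincreasing, and $m$ is differentiable almost everywhere.

Let $s\in\Lambda$ be a point of differentiability. By (3.4) and (3.5), as $\tau\downarrow s$ in $\Lambda$,

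$$d^2(p(\tau),p(s))\le\big(\sqrt{m(s)}+M(\tau-s)\big)^2-m(\tau)\longrightarrow0.$$

Take $q=p(s)$ in (3.6) and use (2.1). As $t\downarrow s$, we get

$$m(t)-m(s)\le D(t,p(s))^2-D(s,p(s))^2\le-2\int_s^tm(\tau)\,\mathrm d\tau+o(t-s).$$

Thus $m'\le-2m$ almost everywhere. By Lemma 2.8, $m=0$.

For $s<t$ in $\Lambda$, we now have $d(p(t),p(s))=D(t,p(s))\le M(t-s)$. Since $\Omega$ is closed, $p$ extends to an $M$-Lipschitz curve from $(-\infty,0]$ into $\Omega$. For any $t\le0$ and any $s\in\Lambda$ with $s<t$, (3.4) gives $D(t,p(s))\le M(t-s)$. Letting $s\uparrow t$, we obtain $D(t,p(t))=0$. Therefore

$$D(t,q)=d(p(t),q)\quad(t\le0,\ q\in\Omega).\tag{3.7}$$

In particular, $x_{N_k}\to p(0)\in\Omega$ along the chosen subsequence. Since $\{N_k\}$ was arbitrary, (i) follows.

*Step 4. Under (H1), the curve descends $G$.* The function $g(t)=G(p(t))-\inf_\Omega G$ is nonnegative, bounded, and Lipschitz. Let $s<0$ be a point at which it is differentiable, and put

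$$p_0=p(s),\qquad v=\liminf_{t\downarrow s}\frac{d(p(t),p_0)}{t-s}.$$

Fix $\varepsilon>0$, and take $\mathcal N$ from Lemma 2.7. First use (3.6) and (3.7) with $q=p_0$. As $t\downarrow s$,

$$d^2(p(t),p_0)\le2\int_s^t\big(g(s)-g(\tau)+\varepsilon M(\tau-s)\big)\,\mathrm d\tau=\big(-g'(s)+\varepsilon M+o(1)\big)(t-s)^2.$$

Since $\varepsilon$ is arbitrary,

$$v^2\le-g'(s).\tag{3.8}$$

Next use (3.6) and (3.7) with any fixed $q\in\mathcal N\cap\Omega$. As $t\downarrow s$,

$$\begin{aligned}-2d(p_0,q)\,d(p(t),p_0)&\le d^2(p(t),q)-d^2(p_0,q)\\&\le-2(t-s)\big(G(p_0)-G(q)-\varepsilon d(p_0,q)+o(1)\big).\end{aligned}$$

Hence

$$G(p_0)-G(q)\le(v+\varepsilon)\,d(p_0,q)\quad\forall q\in\mathcal N\cap\Omega.\tag{3.9}$$

*Step 5. Identification of the limit.* Let $w\in\Omega$ and $\theta\in(0,1)$. Apply (H2) to $p_0$ and $w$. Put $q_\theta=\mathcal L((1-\theta)P+\theta W)\in\Omega$ and $\ell=\|P-W\|$. Then $\ell\le d(p_0,u)+d(u,w)$, $d(p_0,q_\theta)\le\theta\ell$, and

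$$G(q_\theta)\le(1-\theta)G(p_0)+\theta G(w)-\tfrac12\theta(1-\theta)\ell^2.\tag{3.10}$$

For small $\theta$, we have $q_\theta\in\mathcal N$. Then (3.9) and (3.10) give

$$G(p_0)-G(w)\le(v+\varepsilon)\ell-\tfrac12(1-\theta)\ell^2\le\frac{(v+\varepsilon)^2}{2(1-\theta)}.$$

Let $\theta\to0$, then $\varepsilon\to0$, and take the supremum over $w$. Together with (3.8), this yields

$$2g(s)\le v^2\le-g'(s).$$

By Lemma 2.8, $g=0$. Thus $p(0)$ minimizes $G$ on $\Omega$. Since $\{N_k\}$ was arbitrary, so does every cluster point of $\{x_n\}$.

Finally, (3.10) holds for any two points of $\Omega$. Applied to two minimizers, it forces $\ell=0$, so the minimizer is unique. By (i), the whole sequence converges to it. $\square$

Two cases in which (H1) and (H2) can be verified follow.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1(i), let $u$ be a Dirac mass. Then $\{x_n\}$ converges strongly to the unique point of $\Omega$ nearest to $u$.*

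*Proof.* Condition (H1) is trivial. To check (H2), let $p,w\in\Omega$ and $\theta\in(0,1)$, and consider the nonempty set

$$K=\{v\in\mathcal P:d(v,p)\le\theta d(p,w),\ d(v,w)\le(1-\theta)d(p,w)\}.$$

If $v\in K$ and $T_1v\ne v$, then (2.7) gives $d(p,T_1v)+d(T_1v,w)<d(p,w)$, which is impossible. Thus $K\subset EP(F)$. By Remark 1.1, $S(K)\subset K$.

Take $v\in K$. Lemma 2.6, with $v_k^i=S^{k+i}v$, gives $d(S^kv,S^{k+1}v)\to0$. By Lemma 2.5 and (2.2), any weak cluster point $q$ of this orbit belongs to $\Omega\cap K$.

Take $Q\sim q$, and adjoin $P\sim p$ and $W\sim w$, each optimal with $Q$. Then

$$d(p,w)\le\|P-W\|\le\|P-Q\|+\|Q-W\|\le d(p,w).$$

Equality throughout forces $Q=(1-\theta)P+\theta W$. Since $U\sim u$ is constant, every pair containing $U$ is optimal. Hence (H2) holds. $\square$

When $C$, $u$, and $x_1$ consist of Dirac masses, Corollary 3.2 applies to the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)ST_{r_n}x_n$ in $H$. It gives the limit sought in [9] without averaging and without conditions on the variation of the parameters.

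**Corollary 3.3.** *Under the assumptions of Theorem 3.1(i), let $\dim H<\infty$. Suppose that every element of $\Omega$ is absolutely continuous and that $\operatorname{Fix}(S)=C\cap K$ for a closed g-convex set $K$. Then, for every anchor $u$, the sequence $\{x_n\}$ converges strongly to the unique point of $\Omega$ nearest to $u$.*

*Proof.* Absolutely continuous measures are regular, so (H1) holds. Apply Lemma 2.3 with base $u$ to the functions $F(y,\cdot)$ and to the indicator of $K$. By (2.6), this gives (H2). $\square$

The assumption on $\operatorname{Fix}(S)$ holds in particular when $S$ is the identity. For minimization, where $T_r$ is the step of Jordan, Kinderlehrer, and Otto [20], singular solutions can also be allowed.

**Theorem 3.4.** *Let $f:\mathcal P\to(-\infty,\infty]$ be proper, lower semicontinuous, and g-convex, with $\Omega=\operatorname{argmin}f\ne\emptyset$. Let $r>0$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le1$. For arbitrary $u,x_1\in\mathcal P$, define*

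$$u_n=\operatorname*{argmin}_{y\in\mathcal P}\Big\{f(y)+\frac1{2r}d^2(x_n,y)\Big\},\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)u_n.$$

*Then $\{x_n\}$ converges strongly to the unique minimizer of $f$ nearest to $u$.*

*Proof.* We may assume $\min f=0$. The bifunction $F(x,y)=f(y)-f(x)$ satisfies (A1)–(A4) on $C=\{f<\infty\}$, and $u_n=T_rx_n$ by (2.5). The condition on the weights implies $\sum\alpha_n=\infty$.

By Theorem 3.1(i), with $S$ the identity, $\operatorname{dist}(x_n,\Omega)\to0$. By (2.7), both $\delta_n=\operatorname{dist}(u_n,\Omega)$ and $d(x_n,u_n)$ tend to zero. Hence $d(u_n,u_{n+1})\to0$.

Fix $w\in\Omega$, and put $f_n=f(u_n)$ and $g_n=G(u_n)-G(w)$. Apply Lemma 2.3 to the base $u$ and the points $u_n,w$, prescribing the plan that defines $x_{n+1}$. We obtain $(U,Y,W)$ such that $X=(1-\alpha_n)Y+\alpha_nU$ has law $x_{n+1}$. The measure $q=\mathcal L((1-\alpha_n)Y+\alpha_nW)$ satisfies

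$$f(q)\le(1-\alpha_n)f_n,\qquad\tfrac12d^2(x_{n+1},q)\le\alpha_n^2G(w).$$

Adjoin $V\sim u_{n+1}$ with $(X,V)$ optimal. The identity

$$\|X-V\|^2=(1-\alpha_n)\|Y-V\|^2+\alpha_n\|U-V\|^2-\alpha_n(1-\alpha_n)\|U-Y\|^2$$

shows that

$$\tfrac12d^2(x_{n+1},u_{n+1})\ge\alpha_nG(u_{n+1})-\alpha_n(1-\alpha_n)G(u_n).$$

Compare $u_{n+1}$ with $q$ in its defining minimization, and divide by $\alpha_n$. Since $\alpha_n^{-1}-1\le\alpha_{n-1}^{-1}$, we get, for $n\ge2$,

$$g_{n+1}+\frac{rf_{n+1}}{\alpha_n}\le(1-\alpha_n)g_n+\frac{rf_n}{\alpha_{n-1}}.\tag{3.11}$$

Taking the infimum over $y\in\Omega$ in (2.5) also gives

$$2rf_{n+1}+\delta_{n+1}^2\le\operatorname{dist}^2(x_{n+1},\Omega)\le(\delta_n+M\alpha_n)^2=\delta_n^2+o(\alpha_n),\tag{3.12}$$

where $M$ is as in Step 1 above.

Put $h_n=g_n+rf_n/\alpha_{n-1}+\delta_n^2/2$. Since $g_{n+1}-g_n\to0$ and $\delta_n\to0$, (3.11) and (3.12) yield

$$h_{n+1}\le h_n-\alpha_ng_n-rf_{n+1}+o(\alpha_n)=h_n-\alpha_nh_{n+1}+o(\alpha_n).$$

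Apply Lemma 2.9 to $\max\{h_n,0\}$, with $\lambda_n=\alpha_n/(1+\alpha_n)$. We obtain $\limsup g_n\le\limsup h_n\le0$.

As $w$ was arbitrary, every cluster point of $\{x_n\}$ minimizes $G$ on $\Omega$. Lemma 2.3 gives (H2), so this minimizer is unique by (3.10). Relative compactness completes the proof. $\square$

We close with two examples. In both, $H=\mathbb R^2$, $C=\mathcal P$, and $F=0$, so that $T_r$ is the identity. For $x\in\mathcal P$, let $s_i(x)$ be the $L^2(x)$ norm of the $i$th coordinate. The mapping $(s_1,s_2):\mathcal P\to\mathbb R^2$ is $1$-Lipschitz.

**Example 3.5** (nonexpansiveness is insufficient, and (H2) cannot be omitted). Let $\xi_1,\xi_2$ be independent standard normal variables, and put

$$u=\mathcal L(2\xi_1,2\xi_1),\qquad\gamma_t=\mathcal L\big((1+t)\xi_1,(1-t)\xi_2\big)\quad(|t|\le\tfrac12).$$

Let $\sigma(x)$ be the projection of $(s_1(x)-s_2(x))/2$ onto $[-\frac12,\frac12]$. Define $S_\pm x=\gamma_{\pm\sigma(x)}$. Since

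$$|\sigma(x)-\sigma(y)|\le d(x,y)/\sqrt2,\qquad d(\gamma_t,\gamma_{t'})\le\sqrt2\,|t-t'|,$$

both mappings are nonexpansive. As $\sigma(\gamma_t)=t$, we have $\operatorname{Fix}(S_-)=\{\gamma_0\}$, while $S_+$ is a retraction onto $\{\gamma_t:|t|\le\frac12\}$. Therefore $d(S_+x,S_+y)$ is at most both $d(S_+x,y)$ and $d(x,S_+y)$. Thus $S_+$ is nonspreading.

Put $\rho=\sqrt{2+2t^2}$, so that $\rho\le\sqrt{5/2}<2$. For $Y=(Y^1,Y^2)\sim\gamma_t$, the Cauchy–Schwarz inequality shows that the only optimal coupling with $u$ is

$$U=\frac{2(Y^1+Y^2)}{\rho}\,(1,1).$$

Hence (H1) holds for both mappings, and $d^2(\gamma_t,u)=4+(2-\rho)^2$. For $x=\alpha u\oplus(1-\alpha)\gamma_t$, direct calculation gives

$$s_{1,2}(x)^2=\kappa(1\pm t)^2+4\alpha^2,\qquad\kappa=(1-\alpha)^2+\frac{4\alpha(1-\alpha)}\rho.$$

It follows that $(s_1(x)-s_2(x))/2=\mu t$, where

$$\mu=\frac{2\kappa}{s_1(x)+s_2(x)}=1+\Big(\frac2\rho-1\Big)\alpha+O(\alpha^2),$$

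uniformly in $t$. Thus $\mu>0$ for all $\alpha\in(0,1)$, and $\mu>1$ for all small $\alpha$.

Take any weights allowed in Theorem 3.1.

- For $S=S_-$, both (H1) and (H2) hold. If $x_1=\gamma_t$ with $t\ne0$, then $\sigma(x_n)$ alternates in sign, and $|\sigma(x_n)|$ is positive and eventually nondecreasing. So $\{x_n\}$ diverges, and none of its cluster points is fixed.
- For $S=S_+$ and $x_1=\gamma_0$, we have $\sigma(x_n)=0$ for all $n$. So $x_n\to\gamma_0$, which is the fixed point *farthest* from $u$.

**Example 3.6** ((H1) cannot be omitted). Let $A=\operatorname{diag}(1,-\frac13)$, and let $Sx$ be the image of $x$ under $A$. For $a,b\in\mathbb R^2$,

$$|Aa-b|^2-|Aa-Ab|^2=\tfrac89(b_2^2+a_2b_2)\ge\tfrac49(b_2^2-a_2^2).$$

Apply this to $X\sim x$ and $Y\sim y$ with $(AX,Y)$ optimal. We get

$$d^2(Sx,Sy)\le d^2(Sx,y)+\tfrac49\big(s_2(x)^2-s_2(y)^2\big).$$

Adding the same inequality with $x$ and $y$ interchanged shows that $S$ is nonspreading. Its fixed points are the measures concentrated on the horizontal axis, so (H2) holds for every anchor.

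Write $[a,b]$ for the measure with mass $\frac12$ at each of $\pm(a,b)$. Take $u=x_1=[1,6]$ and $\alpha_n=1/(n+1)$. Suppose that $x_n=[a_n/n,b_n/n]$ with $a_n\ne2b_n$. Then the optimal plan between $Sx_n$ and $u$ is unique, and $x_{n+1}$ has the same form, with

$$a_{n+1}=a_n+\epsilon_n,\qquad b_{n+1}=-\tfrac13b_n+6\epsilon_n,\qquad\epsilon_n=\operatorname{sign}(a_n-2b_n).$$

By induction, $\epsilon_n=(-1)^n$, the numbers $a_n$ alternate between $1$ and $0$, and $6\le(-1)^{n+1}b_n\le9$. Hence $\{x_n\}$ converges to the Dirac mass at the origin, at distance $\sqrt{37}$ from $u$. The nearest fixed point is $[1,0]$, at distance $6$.
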